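# On the Efficiency of Aumann-Drèze Payoffs in Peer-Assisted Services with Identical Peers: Holdouts and Undercutting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho and Yi showed that Aumann-Drèze (A-D) payoffs can keep content providers from cooperating in a peer-assisted service. We ask how much cost reduction is lost as a result. For identical peers and arbitrary non-increasing costs, we prove that every stable coalition structure attains at least 1/6 of the worth of the grand coalition, whatever the numbers of providers and peers. The guarantee rises to 1/4 if no peer gains by joining another coalition, or if each coalition has at most two providers. In both cases 1/4 is best possible. Stable structures need not exist, but from every structure some sequence of blockings reaches one that attains 1/18. The main step is that a coalition holding at most half of the peers can be undercut by some of its own providers, at a comparable wage. In contrast, the χ value, which was proposed as a remedy, can have a unique stable structure that attains only a fraction $O(1/n)$ with $n$ peers, two providers and convex costs.

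## I. Introduction

### A. Motivation

In a peer-assisted service, users lend resources to content providers and receive part of the resulting savings. Cho and Yi [1] modeled such a service with several providers as a coalition game. When every coalition divides its worth by its own Shapley value, *i.e.*, by the A-D value [3], they found that providers prefer to work separately, that one provider may take all peers, and that the coalition structure may oscillate. They recommended the χ value [5], under which a stable structure always exists.

These findings concern who cooperates and who is paid. They leave open whether much is *wasted*. What fraction of the optimal cost reduction survives when the players form coalitions selfishly?

There is a reason to expect the fraction to be tiny. A valuable provider may need nearly all peers before she saves anything. A minor provider may pay a handful of peers so well that they refuse to join her. We call such a coalition a *holdout*. It is worth little, yet it prevents almost all of the savings.

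We show that the A-D value limits holdouts. Some providers of a small, well-paying coalition can always gain by replacing its peers with outsiders, while still offering a constant fraction of the old wage. Hence, in a stable structure, the highest wage is within a constant factor of the average wage.

### B. Related Work

The Shapley approach to peer-assisted services is due to Misra *et al.* [2]. Neither [1] nor [2] bounds the worth of stable structures. For a single firm, the gain from hiring additional workers in order to depress their bargained wage is the overemployment effect of Stole and Zwiebel [12]. With several providers, additional peers can harm a provider, so a different argument is needed.

The ratio we study is a strong price of anarchy. Epstein *et al.* [7] and Chau and Elbassioni [9] bound such ratios for cost sharing, with bounds that grow with the number of players or the coalition size. The price of stability bounds of Klimm and Schmand [11] for Shapley cost sharing also grow with the number of players. Augustine *et al.* [10] obtain the constant 2 for Nash equilibria of Shapley profit sharing, assuming submodular profits.

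The closest work is that of Bachrach *et al.* [8]. They obtain constant bounds without submodularity when the potential is within a constant factor of the welfare, or when each player earns a constant fraction of his marginal contribution. Both conditions fail here: for a provider who needs all $n$ peers, both fractions are $1/(n+1)$. They also bound the long-run welfare of a different coalitional dynamic, losing a logarithmic factor.

Our Lemma 1 is the telescoping argument of [7], [8], applied to the potential of Hart and Mas-Colell [6]. That argument alone settles convex costs. To our knowledge, no constant bound was known for general non-increasing costs.

### C. Main Contributions and Organization

All theorems assume finitely many identical peers and non-increasing costs. We use the exact payoffs, with no fluid approximation.

1) After the preliminaries of Section II, Section III proves two properties of wages in multi-provider coalitions. A small coalition can be undercut at a comparable wage, and one more peer lowers the wage by a factor of at most three.

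2) Section IV proves the guarantees 1/6 and 1/4 for stable structures and shows that 1/4 is sharp under either of its two hypotheses. If the costs are all convex or all concave, the sharp guarantee is 1/2.

3) Section V shows that oscillation occurs even with identical peers. Nevertheless, a structure that attains 1/18 is reachable from every initial structure.

4) Section VI shows that the χ value has no constant guarantee, whatever positive weights the providers use.

The longer proofs are in the Appendix.

## II. Preliminaries

### A. Worth Function

Let $Z$ be a finite set of providers, $H$ a set of $n\ge1$ identical peers, and $N=Z\cup H$. Provider $p$ has a non-increasing cost $\Omega_p(k)$ when $k$ peers assist her. Her saving $f_p(k):=\Omega_p(0)-\Omega_p(k)$ is non-decreasing, with $f_p(0)=0$. Convex costs correspond to concave savings, and conversely.

A coalition with provider set $S$ and $k$ peers has *type* $(S,k)$. As in [1], its worth $v$ is the best total saving:
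$$V_S(k):=\max\Big\{\sum_{p\in S}f_p(y_p)\ \Big|\ y_p\in\mathbb Z_{\ge0},\ \sum_{p\in S}y_p\le k\Big\},\qquad V_\emptyset:=0 .$$
A *coalition structure* $\mathcal P$ is a partition of $N$. Its worth is $W(\mathcal P):=\sum_{C\in\mathcal P}v(C)\le v(N)$.

### B. A-D Value and Its Potential

The A-D payoff $\varphi_i(C)$ of player $i$ in coalition $C$ is his expected marginal contribution when the members of $C$ arrive in uniformly random order. With $c_K:=(|K|-1)!\,(|C|-|K|)!/|C|!$, we have
$$\varphi_i(C)=\sum_{i\in K\subseteq C}c_K\big(v(K)-v(K\setminus\{i\})\big),\qquad P(C):=\sum_{\emptyset\ne K\subseteq C}c_K\,v(K).\tag{1}$$
The payoffs in $C$ sum to $v(C)$. They are nonnegative because $v$ is monotone. Hart and Mas-Colell [6] showed that the *potential* $P$ satisfies
$$\varphi_i(C)=P(C)-P(C\setminus\{i\}).\tag{2}$$

For type $(S,k)$ we write $P_S(k)$ for the potential and $a_{p,S}(k)$ for the payoff, or *dividend*, of provider $p$. For $k\ge1$, each peer receives the *wage* $w_S(k)=P_S(k)-P_S(k-1)$. We abbreviate the subscript $\{p\}$ to $p$.

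### C. Stability

**Definition 1 (Stable Structure [4], [1]).** A nonempty coalition *blocks* $\mathcal P$ if each of its members is paid strictly more in it than in $\mathcal P$. A structure that no coalition blocks is *stable*.

**Definition 2 (Open Structure).** A structure is *open* if no peer would be paid strictly more after moving, alone, into another of its coalitions.

Openness is natural when incumbent peers cannot exclude newcomers, as is assumed in [1, Example 1]. Payoffs are A-D payoffs unless we say otherwise.

**Lemma 1.** Let $x\in\mathbb R^C$ satisfy $P(C)>\sum_{i\in C}x_i$. Then some nonempty $K\subseteq C$ has $\varphi_i(K)>x_i$ for all $i\in K$.

*Proof.* Take a minimal $K\subseteq C$ with $P(K)>\sum_{j\in K}x_j$. It is nonempty. For $i\in K$, minimality gives $P(K\setminus\{i\})\le\sum_{j\in K\setminus\{i\}}x_j$. Subtract and use (2). ∎

## III. Wages in Multi-Provider Coalitions

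### A. Undercutting

The potential can be far below the worth. However, it catches up quickly when peers are added.

**Lemma 2.** For every $S$ and $1\le k\le n$,
$$\sum_{p\in S}a_{p,S}(k)\le P_S(k),\qquad (k+1)P_S(k)-kP_S(k-1)\ge V_S(k).\tag{3}$$
Both are equalities if $|S|=1$.

*Proof.* Fix an optimal allocation $(y_p)$ for a coalition $K$. Removing provider $p$ loses at most $f_p(y_p)$, so
$$\sum_{p\in K\cap Z}\big(v(K)-v(K\setminus\{p\})\big)\le v(K).$$
This is the self-bounding property of fractionally subadditive functions [13]. It is an equality if $K$ has at most one provider. Multiplying by $c_K$ and summing gives the first claim, by (1). The left side of the second claim equals $P_S(k)+kw_S(k)$, and its right side equals $\sum_pa_{p,S}(k)+kw_S(k)$. ∎

For a single provider, (3) gives the familiar formulas
$$a_{p,p}(k)=P_p(k)=\frac1{k+1}\sum_{t=0}^kf_p(t),\qquad w_p(k)=\frac{\sum_{t=1}^kt\,\big(f_p(t)-f_p(t-1)\big)}{k(k+1)}.\tag{4}$$
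A provider who arrives after $t$ peers contributes at most $f_p(t)$, and $t$ is uniform on $\{0,\dots,k\}$. Hence, as in the first part of [1, Theorem 3],
$$a_{p,S}(k)\le P_p(k).\tag{5}$$

**Theorem 1 (Undercutting).** Let $1\le k\le n/2$ and $0\le\mu<w_S(k)/5$. Then there are a nonempty $T\subseteq S$ and $1\le l\le2k$ such that
$$w_T(l)>\mu\qquad\text{and}\qquad a_{p,T}(l)>a_{p,S}(k)\ \text{ for all }p\in T .$$

*Proof.* Put $w:=w_S(k)>0$ and $A:=\sum_{p\in S}a_{p,S}(k)$, so that $V_S(k)=A+kw$.

Suppose $k\ge2$. Sum the second inequality of (3) over the sizes $k+1,\dots,2k$. Monotonicity of $V_S$ and the first inequality of (3) give
$$(2k+1)P_S(2k)\ge(k+1)P_S(k)+kV_S(k)\ge(2k+1)A+k^2w .$$
Since $k/(2k+1)\ge2/5$, we obtain $P_S(2k)>A+2k\mu$. Apply Lemma 1 to a coalition of type $(S,2k)$, with $x_p=a_{p,S}(k)$ for providers and $x_i=\mu$ for peers. The resulting coalition has positive worth, so it contains a provider and a peer. Its type is the required $(T,l)$.

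Suppose $k=1$, and choose $p\in S$ with $f_p(1)=V_S(1)\ge w$. If $a_{p,S}(1)<f_p(1)/2$, take $(\{p\},1)$, whose dividend and wage both equal $f_p(1)/2\ge w/2$. Otherwise $a_{p,S}(1)=f_p(1)/2$ by (5), and $w\le f_p(1)/2$. Take $(\{p\},2)$. By (4), its dividend is at least $2f_p(1)/3$ and its wage is at least $f_p(1)/6\ge w/3$. ∎

### B. Entry of One More Peer

The next theorem is proved in Appendix A. Its bound does not depend on the number of providers.

**Theorem 2 (One More Peer).** For every $S$ and $1\le k<n$,
$$w_S(k+1)\ \ge\ \frac{k}{2k+1}\,w_S(k)\ \ge\ \frac13\,w_S(k).$$

This improves Theorem 1 when no provider is harmed by the departure of others.

**Corollary 1 (Undercutting among Substitutes).** Let $1\le k<n$ and $w_S(k)>0$. Suppose that $a_{p,T}(k)\ge a_{p,S}(k)$ whenever $p\in T\subseteq S$. Then some nonempty $T\subseteq S$ has $w_T(k+1)\ge w_S(k+1)$ and $a_{p,T}(k+1)>a_{p,S}(k)$ for all $p\in T$.

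*Proof.* Take a minimal $T\subseteq S$ with $w_T(k+1)\ge w_S(k+1)$. It is nonempty because $w_S(k+1)>0$ by Theorem 2. For $p\in T$, the balanced contributions identity [15], which follows from (2), gives
$$a_{p,T}(k+1)-a_{p,T}(k)=w_T(k+1)-w_{T\setminus\{p\}}(k+1)>0 .\qquad∎$$

By (5), the hypothesis on dividends holds whenever $|S|\le2$.

## IV. Efficiency of Stable Coalition Structures

### A. Arbitrary Non-Increasing Costs

Our main result is proved in Appendix B.

**Theorem 3 (Stability Implies Efficiency).** Every stable structure $\mathcal P$ satisfies
$$W(\mathcal P)\ge v(N)/6 .$$
If, in addition, $\mathcal P$ is open or each of its coalitions has at most two providers, then
$$W(\mathcal P)\ge v(N)/4 .$$

The second bound covers the separated providers that [1] predicts. Blocking coalitions are unrestricted in both statements.

The proof first bounds the highest wage, using Section III. It then bounds what each provider could save, using the next lemma.

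**Lemma 3.** Let $1\le L\le n$, $0\le a<P_p(L)$ and $0\le q_1\le\dots\le q_L$. Suppose $w_p(l)\le q_l$ for every $1\le l\le L$ with $P_p(l)>a$. Then
$$f_p(y)\le3a+(q_1+\dots+q_y)+y\,q_L\qquad(0\le y\le L).$$

*Proof.* Let $z\ge1$ be the least integer with $P_p(z)>a$, and note that $P_p$ is non-decreasing. If $y\ge z$, then
$$f_p(y)=P_p(y)+yw_p(y)\le a+(q_z+\dots+q_y)+yq_L .$$
If $y<z$, we have two bounds, the second from (4):
$$f_p(y)\le f_p(z)=P_p(z-1)+(z+1)w_p(z)\le a+(z+1)q_L,$$
$$\frac{z-y}{z}f_p(y)\le P_p(z-1)\le a .$$
Since $\frac{z+1-y}{z+1}\le2\,\frac{z-y}z$, they give
$$f_p(y)=\frac{z+1-y}{z+1}f_p(y)+\frac y{z+1}f_p(y)\le2a+a+yq_L .\qquad∎$$

**Example 1 (1/4 Is Sharp).** Let $n\ge6$ and $Z=\{1,2,3\}$, with
$$f_1(k)=6\cdot\mathbf 1[k\ge1],\qquad f_2(k)=n\cdot\mathbf 1[k\ge n-1],\qquad f_3(k)=\begin{cases}2\max(k-2,0),&k<n,\\4n-2,&k=n.\end{cases}$$
Let provider 1 hold one peer, provider 2 hold the other $n-1$ peers, and provider 3 stay alone. All members of these three coalitions are paid 3, 1 and 0, respectively. The worth is $n+6$, while $v(N)\ge4n-2$. The structure is open, since $w_1(2)=1$, $w_2(n)<1$ and $w_3(1)=0$.

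We check stability. A blocking type $(T,l)$ needs $l\ge1$ and a wage above 1. If $l=n$, it needs a wage above 3.

- *Suppose $2\in T$.* By (5), provider 2 can gain only if $l=n$. If $3\notin T$, the worth is at most $n+6\le3n$, so the wage is too low. If $3\in T$, note that $f_3(n-1)\ge n$. Provider 2 then contributes only if she arrives after at least $n-1$ peers and before provider 3. This has probability $3/((n+1)(n+2))$, and she contributes at most $n$. Her dividend is below 1.

- *Suppose $T\subseteq\{1,3\}$.* If $l=1$, provider 1 cannot gain, and provider 3 alone pays nothing. For $l\ge2$, note that $V_{\{1,3\}}(t)=6+f_3(t-1)$ for $1\le t<n$, and $V_{\{1,3\}}(n)=f_3(n)$. Each increment of $V_{\{1,3\}}$ is therefore at most the sum of the corresponding increments of $f_1$ and $f_3$. Hence $w_T(l)\le w_1(l)+w_3(l)$. By (4), this sum is 1 for $2\le l<n$, and 3 for $l=n$.

So the structure is stable, open and separated. It attains a fraction at most $(n+6)/(4n-2)$, which tends to $1/4$.

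**Example 2 (Identical Peers Are Needed).** Suppose provider 1 saves 2 exactly when one particular peer $s$ assists her. Suppose provider 2 saves $n+1$ exactly when all $n\ge2$ peers assist her. Consider the structure consisting of $\{1,s\}$ and singletons, which pays 1 to provider 1 and to $s$. Every coalition of positive worth contains $s$, and it pays him exactly 1 unless it is $N$. In $N$, provider 1 gets only $1-2/(n+2)$. The structure is thus stable, and it attains a fraction $2/(n+1)$.

### B. Convex or Concave Costs

For the two classes of costs used in the first two examples of [1], we can determine the constant for all stable structures. The proof is in Appendix C.

**Theorem 4 (Convex or Concave Costs).** If all costs are convex, or all costs are concave, then every stable structure has $W(\mathcal P)\ge v(N)/2$. The constant is best possible in both classes.

## V. Efficiency under Oscillation

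The oscillation in [1, Example 3] uses unequal peers and non-monotone savings. Neither feature is necessary.

**Example 3 (Oscillation with Identical Peers).** Let $n=3$, $f_1(k)=\mathbf 1[k\ge1]$ and $f_2(k)=\mathbf 1[k\ge3]$. With one, two or three peers, provider 1 receives $1/2$, $2/3$ or $3/4$, and pays the wage $1/2$, $1/6$ or $1/12$. Provider 2 with three peers pays everyone $1/4$, and she is a null player in any coalition with fewer peers. The grand coalition pays her $1/20$ and each peer $2/15$.

Consider the number of peers in the coalition of provider 1.

- If it is zero, provider 1 blocks with any one peer.
- If it is one, she blocks with the other two peers.
- If it is two or three, provider 2 blocks with all peers.

Hence no structure is stable.

Theorem 3 says nothing about such a game, so we turn to the dynamic of [1]. In a *move*, a blocking coalition forms, and coalitions that lose no member stay intact. The players left behind regroup among themselves by any fixed rule; for example, they may stay together or split into singletons. The following theorem is proved in Appendix D.

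**Theorem 5 (Efficiency Is Reachable).** From every structure, some finite, possibly empty, sequence of moves leads to a structure of worth at least $v(N)/18$.

Consequently, every closed recurrent class of the dynamic contains such a structure. The theorem does not bound the fraction of time spent there.

## VI. Inefficiency of the χ Payoff

Give each peer the weight $\omega_i=1$ and each provider an arbitrary weight $\omega_p>0$. The χ payoff [5], [1] of player $i$ in coalition $C$ is
$$\chi_i(C)=\varphi_i(N)+\omega_i\,\frac{e(C)}{\sum_{j\in C}\omega_j},\qquad e(C):=v(C)-\sum_{j\in C}\varphi_j(N).\tag{6}$$
All players thus rank coalitions by the surplus $e(C)$ per unit of weight. This common ranking guarantees a stable structure [5]. But it gives no priority to a valuable provider whose value is already counted in her Shapley payoff. The next theorem is proved in Appendix E.

**Theorem 6 (χ Payoff Can Waste Almost Everything).** For each $n\ge6$ there is a game with two providers and convex costs in which both of the following hold.

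- For all positive provider weights, the χ payoff has a unique stable structure, and its worth is less than $24\,v(N)/n$.
- Under the A-D payoff, the grand coalition is stable.

## VII. Concluding Remarks and Future Work

With identical peers and non-increasing costs, a structure that is stable under the A-D value loses only a constant factor. The reason is that providers are ready to replace a few expensive peers with cheaper ones. The same readiness drives the oscillation in Example 3. The χ value guarantees a stable structure, but gives up any constant guarantee on its worth.

We have not determined the best constant for *all* stable structures. It lies between 1/6 and 1/4. By the proof of Theorem 3, a stable structure below 1/4 would have to be non-open, and each of its best-paying coalitions would need at least three providers. Also, Example 1 uses a coalition with a single peer, so the sharp constant in the fluid model of [1] may be different.

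## References

[1] J. Cho and Y. Yi, "On the payoff mechanisms in peer-assisted services with multiple content providers: Rationality and fairness," arXiv:1104.0458.

[2] V. Misra, S. Ioannidis, A. Chaintreau, and L. Massoulié, "Incentivizing peer-assisted services: A fluid Shapley value approach," *Proc. ACM SIGMETRICS*, 2010.

[3] R. Aumann and J. Drèze, "Cooperative games with coalition structures," *Int. J. Game Theory*, vol. 3, 1974.

[4] S. Hart and M. Kurz, "Endogenous formation of coalitions," *Econometrica*, vol. 51, 1983.

[5] A. Casajus, "Outside options, component efficiency, and stability," *Games Econ. Behav.*, vol. 65, 2009.

[6] S. Hart and A. Mas-Colell, "Potential, value, and consistency," *Econometrica*, vol. 57, 1989.

[7] A. Epstein, M. Feldman, and Y. Mansour, "Strong equilibrium in cost sharing connection games," *Games Econ. Behav.*, vol. 67, 2009.

[8] Y. Bachrach, V. Syrgkanis, É. Tardos, and M. Vojnović, "Strong price of anarchy and coalitional dynamics," arXiv:1307.2537.

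[9] C.-K. Chau and K. Elbassioni, "Quantifying inefficiency of fair cost-sharing mechanisms for sharing economy," arXiv:1511.05270.

[10] J. Augustine, N. Chen, E. Elkind, A. Fanelli, N. Gravin, and D. Shiryaev, "Dynamics of profit-sharing games," arXiv:1010.5081.

[11] M. Klimm and D. Schmand, "Sharing non-anonymous costs of multiple resources optimally," arXiv:1412.4456.

[12] L. Stole and J. Zwiebel, "Intra-firm bargaining under non-binding contracts," *Rev. Econ. Stud.*, vol. 63, 1996.

[13] J. Vondrák, "A note on concentration of submodular functions," arXiv:1005.2791.

[14] G. Owen, "Multilinear extensions of games," *Management Sci.*, vol. 18, 1972.

[15] R. Myerson, "Conference structures and fair allocation rules," *Int. J. Game Theory*, vol. 9, 1980.

## Appendix

### A. Proof of Theorem 2

Generate the random order by independent uniform arrival times in $[0,1]$, as in the multilinear extension [14]. Let $S_u$ be the set of providers of $S$ who arrive before time $u$. For $1\le t\le n$ and $j\ge0$, define
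$$d_t(R):=V_R(t)-V_R(t-1)\ge0,\qquad D_t(u):=\mathsf E\,d_t(S_u),$$
$$I_t(j):=\int_0^1u^{t-1}(1-u)^jD_t(u)\,\mathrm du .$$
Conditioning on the arrival time of a peer and on his rank $t$ among the peers gives
$$w_S(k)=\sum_{t=1}^k\binom{k-1}{t-1}I_t(k-t).\tag{7}$$

We claim that $uD_t'(u)\le tD_t(u)$. Differentiating the polynomial $D_t$ gives
$$uD_t'(u)=\mathsf E\sum_{p\in S_u}\big(d_t(S_u)-d_t(S_u\setminus\{p\})\big).$$
Fix $R=S_u$ and an optimal allocation of $t$ peers to $R$. If $p$ receives no peer, then $V_{R\setminus\{p\}}(t)=V_R(t)$, while $V_{R\setminus\{p\}}(t-1)\le V_R(t-1)$. So her term is at most zero. At most $t$ providers receive a peer, and each of their terms is at most $d_t(R)$. This proves the claim.

The function $u^t(1-u)^{j+1}D_t(u)$ vanishes at 0 and at 1. Integrating its derivative and using the claim, we get
$$0\le2t\,I_t(j+1)-(j+1)\big(I_t(j)-I_t(j+1)\big).$$
For $j=k-t$, this says
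$$I_t(k+1-t)\ge\frac{k-t+1}{k+t+1}\,I_t(k-t).$$
Also $\binom k{t-1}=\frac k{k-t+1}\binom{k-1}{t-1}$. Hence, for $t\le k$, the $t$-th term of (7) for $k+1$ peers is at least $\frac k{k+t+1}\ge\frac k{2k+1}$ times the $t$-th term for $k$ peers. The remaining term, $t=k+1$, is nonnegative. ∎

### B. Proof of Theorem 3

Let $a_p$ be the dividends in $\mathcal P$, and let $q_1\le\dots\le q_n$ be the payoffs of the peers. Put $A:=\sum_pa_p$ and $Q:=\sum_lq_l$, so that $W:=W(\mathcal P)=A+Q$. No provider set $T$ blocks together with the $l$ lowest-paid peers. Thus, for $1\le l\le n$,
$$a_{p,T}(l)>a_p\ \text{ for all }p\in T\quad\Longrightarrow\quad w_T(l)\le q_l.\tag{8}$$
Put $\kappa=3$ under either additional hypothesis, and $\kappa=5$ otherwise.

*Step 1: $nq_n\le\kappa Q$.* We may assume $q_n>0$. Let $(S,k)$ be the type of a coalition that pays the wage $q_n$. If $3k\ge n$, then $Q\ge kq_n\ge nq_n/3$. Otherwise we have $q_{2k}\ge q_n/\kappa$, for the following reasons.

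- In general, Theorem 1 and (8) give $q_{2k}>\mu$ for every $0\le\mu<q_n/5$.
- If $\mathcal P$ is open, every peer outside the coalition is paid at least $w_S(k+1)\ge q_n/3$, by Theorem 2.
- If $|S|\le2$, Corollary 1, (8) and Theorem 2 give $q_{2k}\ge q_{k+1}\ge w_S(k+1)\ge q_n/3$.

The top $k$ peers receive $q_n$, and at least $n-3k$ other peers have rank $2k$ or higher. Hence
$$Q\ge kq_n+(n-3k)q_n/\kappa\ge nq_n/\kappa .$$

*Step 2: bounding $v(N)$.* Call $p$ *exceptional* if $f_p(n)>0$ and $a_p\ge P_p(n)$. If $f_p(n)>0$, then $P_p(n)>P_p(n-1)$ by (4). So, by (5), the coalition of an exceptional provider contains all peers.

Let $(y_p)$ be an optimal allocation for $N$. For a non-exceptional provider,
$$f_p(y_p)\le3a_p+y_pQ/n+y_pq_n .$$
This is trivial if $f_p(n)=0$. Otherwise it follows from (8) and Lemma 3 with $L=n$, since $q_1+\dots+q_y\le yQ/n$. The non-exceptional providers therefore contribute at most $3A+Q+nq_n$ to $v(N)$.

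If no provider is exceptional, Step 1 gives
$$v(N)\le3A+(1+\kappa)Q\le(1+\kappa)W .$$
Otherwise one coalition contains all peers and all exceptional providers. These providers contribute at most its worth, which is $W$. Moreover $nq_n=Q$. Thus $v(N)\le W+3A+2Q\le4W$. ∎

### C. Proof of Theorem 4

Keep the notation of Appendix B. Lemma 1 and stability give
$$P_T(l)\le\sum_{p\in T}a_p+q_1+\dots+q_l\quad\text{for all }T,\ l.\tag{9}$$

*Convex costs.* Each $f_p$ is concave, so $P_p(y)\ge f_p(y)/2$ by (4). Apply (9) to each $(\{p\},y_p)$ and sum. This gives $v(N)/2\le A+Q$.

*Concave costs.* Each $f_p$ is convex, so $f_p(y)\le(y/t)f_p(t)$ for $y\le t$. Hence $V_R=\max_{p\in R}f_p$, which is convex. Assume $v(N)>0$, and choose $p$ with $f_p(n)=v(N)$. If $p$ is exceptional, then $W=v(N)$. Otherwise (8) and $P_p(n)\le f_p(n)/2$ give
$$nq_n\ge nw_p(n)\ge v(N)/2 .$$
It remains to show that $W\ge nq_n$.

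Let a coalition of type $(S,k)$ pay the wage $q_n$. We may assume $k<n$. The marginal contribution of a provider to a maximum cannot fall when other providers are removed. So Corollary 1 applies, and (8) gives $q_{k+1}\ge w_S(k+1)$.

By convexity, inserting one more peer into the random order never lowers the contribution of another peer. Thus $w_S(k+1)\ge w_S(k)=q_n$. The inequality is strict unless every $V_R$ with $R\subseteq S$ is linear on $\{0,\dots,k+1\}$, since every order has positive probability.

As $q_{k+1}\le q_n$, we conclude that $q_{k+1}=q_n$ and that these functions are linear. Then $w_S(l)=q_n$ for all $1\le l\le k$, so $P_S(k)=kq_n$. By (9),
$$W=A+(q_1+\dots+q_k)+(n-k)q_n\ge nq_n .$$

*Sharpness.* Let $n$ be even, and take one provider with $f(k)=k$ who holds $n/2$ peers. Her wage is $1/2$ at every size. She gains only with more than $n/2$ peers, and these include an incumbent, who does not gain. The structure is stable and has worth $v(N)/2$. ∎

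### D. Proof of Theorem 5

Let $M$ be any number larger than the worths of all reachable structures, and put $\mu:=M/n$. It suffices to show that $v(N)\le18M$.

*Step 1: some reachable structure has all wages at most $5\mu$.* Call a coalition *settled* if it has peers and its wage lies in $(\mu,5\mu]$.

Suppose a reachable structure has a coalition of type $(S,k)$ with wage above $5\mu$. If $h$ peers are paid more than $\mu$, then $n\mu>5\mu k+(h-k)\mu$. So more than $4k$ peers are paid at most $\mu$. Theorem 1 then gives a blocking coalition with wage above $\mu$, made of such peers and of providers from $S$. Form it.

If its wage exceeds $5\mu$, repeat the operation on the new coalition. The provider sets are nested and their dividends strictly increase, so no type recurs. The repetition therefore ends with a settled coalition.

None of these moves takes a member from a settled coalition. Hence each such round increases the number of providers in settled coalitions. After at most $|Z|$ rounds, we reach a structure $\mathcal P_1$ with no wage above $5\mu$.

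*Step 2: $f_p(n)\le11M$ for every $p$.* If $P_p(l)>M$, then $w_p(l)\le5\mu$. Otherwise a coalition of type $(\{p\},l)$ would block $\mathcal P_1$ and create a worth above $M$. Summing increments gives $P_p(n)\le M+5\mu n=6M$.

Suppose $f_p(n)>11M$. Then $w_p(n)>5\mu$. The coalition of $p$ in $\mathcal P_1$ has worth below $M$, so it does not contain all peers. By (4) and (5), her dividend is below $P_p(n)$. Thus $\{p\}\cup H$ blocks $\mathcal P_1$ and creates a worth above $M$, a contradiction.

*Step 3: providers who need few peers.* In every reachable structure, at least $L:=\lceil3n/4\rceil$ peers are paid at most $4\mu$. Suppose some $p$ and $l\le L$ have $w_p(l)>4\mu$ and $P_p(l)$ above the current dividend of $p$. Then let $p$ block with $l$ such peers, and repeat for as long as possible.

Once $p$ has moved, no other provider's move touches her coalition, and each of her own moves raises her dividend. So the process ends. Let $a_p$ be the final dividends, which sum to less than $M$. For $y\le n/2$,
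$$f_p(y)\le3a_p+8\mu y.\tag{10}$$
If $P_p(L)>a_p$, this is Lemma 3 with every $q_l=4\mu$. Otherwise (4) gives $a_p\ge P_p(L)\ge\frac{L+1-y}{L+1}f_p(y)\ge f_p(y)/3$.

*Step 4: conclusion.* Let $(y_p)$ be optimal for $N$. If every $y_p\le n/2$, then (10) gives $v(N)\le11M$. Otherwise exactly one provider has $y_p>n/2$. She contributes at most $11M$ by Step 2. The others share fewer than $n/2$ peers, so they contribute at most $3M+4M$ by (10). ∎

### E. Proof of Theorem 6

Put $B:=n(n+1)/12$. Let $f_1(k)=B+k$ for $k\ge1$, and let $f_2(k)=2k$. Both savings are concave, so both costs are convex. The worth is
$$V_S(k)=B\,\mathbf 1[1\in S,\,k\ge1]+k\,\mathbf 1[2\in S]+k\,\mathbf 1[S\ne\emptyset]-\mathbf 1[S=Z,\,k\ge1].$$
Let $\epsilon_k:=2/((k+1)(k+2))$, the probability that both providers precede all $k$ peers. Adding the Shapley values of the four terms gives, for $k\ge1$,
$$a_{1,Z}(k)=\frac{Bk}{k+1}+\frac k6-\frac{1-\epsilon_k}2,\qquad a_{2,Z}(k)=\frac{2k}3-\frac{1-\epsilon_k}2,$$
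$$w_Z(k)=\frac B{k(k+1)}+\frac76-\frac{\epsilon_k}k .$$
Write $\varphi_1$, $\varphi_2$ and $\pi$ for these payoffs at $k=n$. Since $n\ge6$,
$$\varphi_1>B,\qquad \frac{2n}3-\frac12<\varphi_2<\frac{2n}3,\qquad1<\pi<\frac54 .$$

*The χ payoff.* The surplus $e(C)$ is negative if $C$ lacks provider 2 or has no peer. For type $(Z,k)$ with $k\ge1$, it is $(2-\pi)(k-n)\le0$. For type $(\{2\},k)$, the surplus per unit of weight is
$$\frac{(2-\pi)k-\varphi_2}{k+\omega_2}.$$
This is strictly increasing in $k$. It is positive at $k=n$, because $3n/4>2n/3$.

By (6), every member of $C^*:=\{2\}\cup H$ strictly prefers $C^*$ to every other coalition. So $C^*$ blocks every structure that does not contain it, and $\{C^*,\{1\}\}$ is stable. Its worth is $2n<24B/n\le24\,v(N)/n$.

*The A-D payoff.* A coalition that blocks $\{N\}$ must contain a provider and a peer, and must pay a wage above $\pi>1$. There are three cases.

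- Type $(\{2\},k)$ pays the wage 1.
- Type $(\{1\},k)$ pays $1/2+B/(k(k+1))$. This exceeds 1 only if $k/2<B/(k+1)$. The dividend is then $B-B/(k+1)+k/2<B<\varphi_1$.
- Type $(Z,k)$ with $k<n$ pays provider 2 at most $2(n-1)/3<\varphi_2$.

Hence the grand coalition is stable. ∎
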